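# Explicit Feature Maps for the First-Order Rule Kernel on Ordered tDAGs: Polynomial Time at Every Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entailment between sentences is often governed by rewrite rules with variables. Zanzotto, Dell'Arciprete and Moschitti showed how to learn such rules with a kernel that counts the subgraphs shared by two tripartite directed acyclic graphs (tDAGs). Their algorithm is exponential in the worst case, and the known ways of replacing a tree kernel by short vectors do not handle variables.

In this paper, we construct an explicit feature map for their kernel, for ordered trees with any number of variables. A random seed, drawn without seeing any data, sends every tDAG of size at most $n$ to a vector of dimension $O(n/\varepsilon^2)$. With high probability, the dot products are within $\varepsilon$ of the normalized kernel for all pairs of tDAGs at once. The map takes worst-case polynomial time for every fixed $\varepsilon$. With a fixed decay factor, or with rule multiplicities, it takes time $n^{O(\log^* n)}$ for fixed $\varepsilon$. We also prove that relative approximation of the kernel is NP-hard, and that on general directed acyclic graphs even additive approximation of the normalized kernel is NP-hard.

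## 1. Introduction

Many tasks in Natural Language Processing ask for a decision about a pair of sentences. In textual entailment recognition, the decision often depends on a first-order rule, i.e., a pair of syntactic patterns that share variables. A learner that is to discover these rules needs a feature space with one dimension for each of them.

Zanzotto, Dell'Arciprete and Moschitti [22] defined this space through *tripartite directed acyclic graphs* (tDAGs), and gave an exact algorithm for its kernel. The algorithm is fast on their data but exponential in the worst case. They closed by asking whether it extends to general directed acyclic graphs.

For trees without variables, more is available. The kernel takes polynomial time [6], and distributed tree kernels [21] aim to replace it by one short vector per tree. However, both methods combine independent computations on different branches. A variable ties distant branches together, so this independence is lost. In fact, the tDAG kernel is NP-hard to approximate within any polynomial factor (Section 5).

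In this paper, we show that short vectors for the first-order rule space can nevertheless be computed efficiently. Throughout, trees are ordered, inputs have at most $n$ bits, and $1/n\le\varepsilon\le 1/2$. Errors are additive errors in the normalized kernel.

- The kernel of [22] has a randomized, data-independent feature map with error $\varepsilon$, computable in time $n^{O(1)}2^{O(\sqrt{(\log n)/\varepsilon})}$ (Theorem 4.1). This is polynomial for $\varepsilon\ge1/\log n$. Depth, arity and the number of variables are unrestricted.
- Its variants with a fixed decay factor, with or without multiplicities, have such a map computable in time $n^{O(\varepsilon^{-2/3}\log^*n)}$ (Theorem 4.2). Here $\log^*$ is the iterated logarithm.
- Both results hold for arbitrary graphs drawn over the nodes of the trees (Corollary 6.2). When fragments may grow through shared nodes of a general directed acyclic graph, even error $1/5$ is NP-hard (Theorem 5.2).

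Each resulting similarity is a dot product, so it is a valid kernel for every seed.

Section 2 reviews earlier work, and Section 3 turns rules into strings. Section 4 constructs the feature maps. Section 5 proves the hardness results. Sections 6 and 7 discuss consequences and limitations.

## 2. Background and related work

### 2.1. Kernels for first-order rules

Collins and Duffy [6] count the fragments shared by two parse trees. Zanzotto and Moschitti [23, 17] introduced variables by maximizing a tree similarity over all correspondences between the variables of two examples. This has factorial cost and does not give a valid kernel. The algorithm of [22] restores validity by inclusion-exclusion over the correspondences that actually arise. Their number can still be exponential. For unrestricted graphs, kernels over all subgraphs are known to be hard [9].

### 2.2. Explicit feature maps and consistent sampling

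Random features [19] replace a kernel by a dot product of short vectors. Balcan, Blum and Vempala [4] showed that black-box access to a kernel, without data, does not in general suffice to build such vectors. Constructions therefore use the algebraic form of the kernel, as for polynomial kernels [2], several graph kernels [14], and trees [21]. Pighin and Moschitti [18] instead extract explicit fragments from a trained model. We know of no earlier subexponential, data-independent map for rules with unboundedly many variables.

Our construction rests on consistent sampling, in which different inputs use the same hash values [5]. Kutzkov and Pagh [15] studied it for implicitly given families of small subsets. Several other ingredients have known origins:

- Merging sketches along a balanced binary tree is used in [2].
- Sampling at several geometric scales is used in [10]. Hiding a weight by spreading it over scales is the idea behind embezzlement [7] and quantum correlated sampling [8].
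- The squared-cosine window comes from high-dimensional rounding [13].
- Second-moment bounds for samples reused along a recursion appear in approximate counting [16].

We prove the forms of these ideas that we need.

## 3. Representing first-order rules as strings

Consider the pair "*Marie sold Paul a piano*", "*Paul bought a piano from Marie*". It exhibits the rule $X\ \textit{sold}\ Y\ Z\to Y\ \textit{bought}\ Z\ \textit{from}\ X$. The rule consists of two tree shapes and a pattern of equalities between their nodes. Shapes are easy to generate at random, and once they are placed in the example, the pattern can be read off. We therefore sample shapes and compute patterns afterwards.

**Definition 3.1** (after [22]). A *tDAG* $G$ consists of two rooted labeled trees $\tau$ and $\gamma$, a set of unlabeled *anchors*, and edges from tree nodes to anchors. Each tree has at least one edge. As in parse trees, the children of each node are ordered. We write $\mathcal G_n$ for the set of tDAGs whose encoding has at most $n$ bits.

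**Definition 3.2.** A *fragment* at an internal node $v$ is a connected set $x$ of internal nodes whose highest node is $v$. These nodes are *expanded*. The *shape* of $x$ is the ordered labeled tree formed by them and their children.

An *occurrence* consists of a fragment of $\tau$, a fragment of $\gamma$, and all anchor edges that leave nodes of their shapes. A *rule* is an isomorphism class of occurrences, so anchors may be renamed. We write $\mathcal S(G)$ for the set of rules of $G$, $m_G(\rho)$ for the number of occurrences of $\rho$, and $|\rho|$ for its number of expanded nodes.

The constructions use only two properties of rules.

- **(P1)** A shape fits at a given node in at most one way, and the rule of an occurrence has a canonical name computable in polynomial time. The name is the two shapes together with the sorted list of the anchors' neighborhoods. Hence the at most $n^2$ occurrences of a rule can be listed.
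- **(P2)** If two occurrences give the same rule, so do their sub-occurrences in corresponding positions.

The *code* of a fragment lists the nodes of its shape in preorder. It has the production for each expanded node and a stop symbol for each other node. Codes determine shapes, and no code is a proper prefix of another. We pad strings with stop symbols to a length $L=2^h$, where $2n\le L<4n$.

**Definition 3.3.** A *source* is a finite automaton that emits $L$ symbols. Each state emits one of at most two symbols, with given probabilities, and that symbol determines the next state.

Fix a rational $\lambda>0$. Put $z_v=1$ at leaves, and at internal nodes put

$$y_v=\lambda\prod_{c\text{ child of }v}z_c,\qquad z_v=1+y_v. \tag{1}$$

The source $p_v$ expands $v$ and walks through its subtree in preorder. At a node $c$, it emits a stop and skips the descendants of $c$ with probability $1/z_c$. Otherwise it expands $c$. It has at most $n+1$ states. The probabilities telescope to $p_v(x)=\lambda^{|x|}/y_v$. In particular, for $\lambda=1$ there are $y_v$ fragments at $v$, and $p_v$ is uniform on them.

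## 4. An efficient feature map for the first-order rule space

We first define the goal (Section 4.1). We then describe the sampling method (Section 4.2) and the algorithms that implement it (Section 4.3). Sections 4.4 and 4.5 prove the two main theorems.

### 4.1. Kernel functions and their embeddings

The kernel of [22] is the *counting kernel*

$$K(G,G')=|\mathcal S(G)\cap\mathcal S(G')|. \tag{2}$$

A *weighted kernel* is $\sum_\rho\phi_G(\rho)\phi_{G'}(\rho)$, where $\phi_G$ vanishes outside $\mathcal S(G)$. On $\mathcal S(G)$ it equals either $\lambda^{|\rho|/2}$ or, as in [6], $\lambda^{|\rho|/2}m_G(\rho)$. For any of these kernels, the normalized kernel is

$$\hat K(G,G')=K(G,G')\big/\sqrt{K(G,G)K(G',G')}.$$

**Definition 4.1.** An *$\varepsilon$-embedding* draws a seed, knowing only $n$ and $\varepsilon$. Given the seed, it maps each $G\in\mathcal G_n$ to a unit vector $\Psi(G)$ of dimension $O(n/\varepsilon^2)$. With probability at least $1-2^{-n}$, it must satisfy

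$$|\Psi(G)\cdot\Psi(G')-\hat K(G,G')|\le\varepsilon\quad\text{for all }G,G'\in\mathcal G_n.$$

We assume $1/n\le\varepsilon\le1/2$. Changing $n$ and $\varepsilon$ by constant factors, we may take $n$ large and settle for error $O(\varepsilon)$.

### 4.2. General idea for an efficient feature map

#### 4.2.1. Intuitive explanation

Suppose that every rule survives a shared hash test with a tiny probability $q$. Then the common survivors of $G$ and $G'$ give an unbiased estimate of $qK(G,G')$. To find the survivors without listing all rules, we test the halves of a code, the halves of those halves, and so on. We then assemble survivors from the bottom up.

The difficulty is that the right rate for each piece depends on the input. If $G$ and $G'$ use different rates, they lose common rules. For example, let a root have many children, each with one leaf, and let $G'$ lack one of the leaves. With one shared coin per child, the two sampled fragments agree with probability $1/2$. The normalized kernel is about $1/\sqrt2$.

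We therefore spread each piece over several rates and record the rate in a *tag*. Whether a tagged code survives is then independent of the input. The input controls only the distribution of the tags, and we make that distribution change slowly.

#### 4.2.2. Formalization

**Definition 4.2.** A *window* is a family of probability distributions $f(\cdot|u)$ on $\mathbb Z$, indexed by real $u$, such that for a constant $c_0$,

$$\sum_j\sqrt{f(j|u)}\le c_0,\qquad \sum_j\Big(\sqrt{f(j|u)}-\sqrt{f(j|u')}\Big)^2\le c_0(u-u')^2. \tag{3}$$

The *narrow window* is $f(j|u)=\cos^2(\pi(j-u)/2)$ for $|j-u|<1$, and $0$ otherwise. Its vector of square roots has at most two nonzero entries and moves at speed $\pi/2$, so (3) holds. At integer $u$ it is a point mass.

Let $\sigma\ge\sqrt{h+1}$ be a multiple of $\ln2$ that is at most polynomial in $n$. Put $M=n^{14}$ and $\zeta=e^{-\sigma-n}$. Let $b\geq 1$ be an integer such that $f(j|u)\ge\zeta/2$ implies $|j-u|\le b$. For the narrow window, $b=1$. The *rate* of the tag $j$ is $q_j=\min(1,e^{\sigma(b-j)})$.

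An *interval* is one of the $2L-1$ dyadic intervals of $\{1,\dots,L\}$, singletons included. A *scale* is a vector $a$ of $L$ positive numbers, and $a_I=\prod_{i\in I}a_i$. The scale of a string $x$ under a source $p$ is $a_i=p(x_i|x_{<i})$.

**Definition 4.3.** Given a scale $a$, visit the intervals with halves before wholes. At $I$, compute

$$w_I=a_I\prod_{J\subsetneq I}\frac{f(j_J|u_J)}{q_{j_J}},\qquad u_I=\max\Big(0,\frac1\sigma\ln\frac1{Mw_I}\Big), \tag{4}$$

and draw a tag $j_I$ from $f(\cdot|u_I)$. The resulting *tagging* $\mathbf j$ has probability $U_a(\mathbf j)=\prod_If(j_I|u_I)$. It is *regular* for $a$ if every factor is at least $\zeta$.

By the first inequality of (3), for every $\delta>0$,

$$\Pr_{U_a}[\text{some factor is below }\delta]\le2Lc_0\sqrt\delta. \tag{5}$$

**Definition 4.4.** The seed contains an independent hash function $H_I$ for each interval. Each has pairwise independent values, uniform in $[0,1)$. A tagged string $(x,\mathbf j)$ *survives* if $H_I(x_I,(j_J)_{J\subseteq I})<q_{j_I}$ for all $I$. This has probability $q(\mathbf j)=\prod_Iq_{j_I}$.

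We compare two scales through $\kappa(a,a')=\sum_{\mathbf j}\sqrt{U_a(\mathbf j)U_{a'}(\mathbf j)}\le1$.

**Lemma 4.1.** Let $\Delta_I=\ln(a_I/a'_I)$. Then $1-\kappa(a,a')\le O(\sigma^{-2})\sum_I\Delta_I^2$.

**Proof:**
Let $\kappa_I$ be the analogous sum for the tags of $I$ and its subintervals. Let $P,P'$ be the two laws of the tags of the proper subintervals of $I$, and put $\kappa_I^\circ=\sum\sqrt{PP'}$. For a singleton, $\kappa_I^\circ=1$. Otherwise $\kappa^\circ_I=\kappa_{I_1}\kappa_{I_2}$, where $I_1,I_2$ are the halves of $I$.

By (4), $\sigma|u_I-u'_I|\le|\Delta_I+\ln(P/P')|$ wherever $PP'>0$. We also have $\sqrt{PP'}\ln^2(P/P')\le4(\sqrt P-\sqrt{P'})^2$, which is the inequality $|t|\le|\sinh t|$. Hence (3) gives

$$\kappa_I^\circ-\kappa_I\le\frac{c_0}{2\sigma^2}\sum\sqrt{PP'}\Big(\Delta_I+\ln\frac P{P'}\Big)^2\le\frac{c_0}{\sigma^2}\big(\Delta_I^2+8(1-\kappa_I^\circ)\big).$$

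Now use $1-\kappa_I^\circ\le(1-\kappa_{I_1})+(1-\kappa_{I_2})$ and iterate:

$$1-\kappa(a,a')\le\Big(1+\frac{8c_0}{\sigma^2}\Big)^h\frac{c_0}{\sigma^2}\sum_I\Delta_I^2.$$

The first factor is at most $e^{8c_0}$. □

The next lemma bounds the sum of squares one level at a time.

**Lemma 4.2.** Let $X_0,\dots,X_L$ be a nonnegative supermartingale with $X_0\le1$. For $0\le k\le h$, put

$$V_k=\sum_{i=1}^{L/2^k}\ln^2\frac{X_{i2^k}}{X_{(i-1)2^k}}$$

when $X_L>0$, and $V_k=0$ otherwise. Then $\mathbb E\big[\sqrt{X_L}\cosh(\sqrt{V_k}/2)\big]\le1$.

**Proof:**
Let $R_i$ be the $i$-th ratio. For $R_i>0$ we have $\sqrt{R_i}\cosh(\frac12\ln R_i)=(R_i+1)/2$. Thus this factor, taken as $0$ once $X$ vanishes, has conditional expectation at most $1$. Multiplying over $i$ gives $\mathbb E[\sqrt{X_L}\prod_i\cosh(\frac12\ln R_i)]\le1$.

The function $t\mapsto\ln\cosh\sqrt t$ is concave and vanishes at $0$, so it is subadditive. The product is therefore at least $\cosh(\sqrt{V_k}/2)$. □

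### 4.3. Enabling the efficient feature map

#### 4.3.1. Listing the survivors

Figure 1 lists the regular surviving tagged strings that a source can emit on an interval $I$ from a state $c$. Each list is computed once and stored.

```
Procedure getList(I, c)
  IF |I| = 1
     candidates ← the symbols emitted by c, with w = their probability
  ELSE
     candidates ← all z'z'' with z' in getList(left half of I, c)
                  and z'' in getList(right half of I, state after z'),
                  with w = W(z') W(z'')
  FORALL candidates z, with u obtained from w by (4)
     FORALL j such that f(j|u) ≥ ζ
        IF H_I(z, j) < q_j
           add (z, j) to the list, with weight W = w f(j|u) / q_j
```

Figure 1. Algorithm for listing regular survivors

**Lemma 4.3.** Consider $n^{O(1)}$ sources with $n^{O(1)}$ states each. For each source $p$, the procedure finds all surviving $(x,\mathbf j)$ such that $p(x)>0$ and $\mathbf j$ is regular for the scale $a$ of $x$. Each of them satisfies

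$$W=p(x)U_a(\mathbf j)/q(\mathbf j)\le1.$$

If $Q$ is one plus the total length of all lists, then $\mathbb EQ^2\le n^{O(1)}e^{O(\sigma b)}$. The time is polynomial in $n$, $b$ and $Q$.

**Proof:**
The number $w$ of a candidate is the $w_I$ of (4). Correctness and the formula for $W$ follow by induction. Each list has $O(Q^2)$ candidates, which gives the time bound.

An accepted tag has $|j-u|\le b$. Therefore

$$q_j\le e^{2\sigma b}Mw,\qquad\text{and}\qquad q_j\ge Mw\ \text{ whenever }q_j<1. \tag{6}$$

So $W\le\max(w,1/M)$, and $W\le1$ by induction.

For one list, let $m$ be its total weight and $m^\circ$ the sum of $w$ over its candidates. Condition on the hash functions of the proper subintervals. Then $m$ has mean at most $m^\circ$. By (6) and pairwise independence, its variance is at most $m^\circ/M$.

For a singleton, $m^\circ=1$. Otherwise $m^\circ$ is the sum, over $z'$ in the left list, of $W(z')$ times the total weight of some right list. The two halves use independent hash functions, so $\mathbb Em^\circ\le1$ by induction. Let $\beta_I$ be the maximum of $\mathbb Em^2$ over the states. Minkowski's inequality gives $\mathbb E(m^\circ)^2\le\beta_{I_1}\beta_{I_2}$. Hence

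$$\beta_I\le\beta_{I_1}\beta_{I_2}+1/M,\qquad\text{so}\qquad\beta_I\le(1+1/M)^{2|I|-1}\le e.$$

By (6), the length of the list has conditional mean at most $(2b+1)e^{2\sigma b}Mm^\circ$. Its conditional variance is at most that mean. Summing over all lists with Minkowski's inequality bounds $\mathbb EQ^2$. □

Polynomially many bits of precision suffice. The proofs use only three facts about the regularity test: it accepts values at least $\zeta$, it rejects values below $\zeta/2$, and it does not depend on the hash functions. For our sources, accepted weights are at least $2^{-n^{O(1)}}$. By (3), each level magnifies a relative error by at most $2^{n^{O(1)}}$. Tags and hash keys have polynomial length, and the rates are powers of two.

#### 4.3.2. From sparse sketches to short vectors

**Lemma 4.4.** Let $A\ge n/\varepsilon$. Suppose that a seed of length $A^{O(1)}$ determines, for each $G\in\mathcal G_n$, a vector $s_G$ and a number $Q_G\ge1$ such that:

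1. the entries of $s_G$ lie in $[0,A]$, at most $AQ_G$ are nonzero, and $\mathbb EQ_G^2\le A$;
2. $c_Gs_G$ can be computed in time $(AQ_G)^{O(1)}$, for some $c_G>0$ independent of the seed;
3. $|\mathbb E[s_G\cdot s_{G'}]-\hat K(G,G')|=O(\varepsilon)$ for all $G,G'$, including $G=G'$.

Then there is an $O(\varepsilon)$-embedding with worst-case time $A^{O(1)}$ and failure probability at most $2^{-n-1}$.

**Proof:**
Stop the computation and return $0$ if it exceeds the time allowed for $Q_G=A^4/\varepsilon$. We have $s_G\cdot s_{G'}\le A^3\min(Q_G,Q_{G'})$. So the expectation changes by at most

$$2A^3\max_G\mathbb E[Q_G;\,Q_G>A^4/\varepsilon]\le2\varepsilon.$$

As in [3], give the coordinates pairwise independent random signs, and let $\psi(G)$ be the signed sum of the entries. Then $|\psi(G)|\le A^{O(1)}$ and $\mathbb E\,\psi(G)\psi(G')=\hat K(G,G')+O(\varepsilon)$.

Form a vector from $T=A^{O(1)}$ independent copies of $\psi(G)/\sqrt T$. Hoeffding's inequality and a union bound over at most $4^{n+1}$ pairs make all dot products accurate to $O(\varepsilon)$, except with probability $2^{-n-2}$.

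A scaled random sign matrix with $O(n/\varepsilon^2)$ rows preserves the dot products of $2^{n+1}$ vectors, up to $\varepsilon$ times the product of their norms, except with probability $2^{-n-2}$ [1]. Apply it and normalize. Normalizing removes $c_G$ and adds error $O(\varepsilon)$. A zero vector is replaced by a fixed unit vector. □

### 4.4. The counting kernel in polynomial time

Here $\lambda=1$ and the window is narrow. The sources are uniform on shapes, but different shapes carry different numbers of rules. Most rules could therefore lie on shapes that the sources rarely emit. What controls this effect is monotonicity: a larger fragment reveals more variables, so it carries at least as many rules.

**Lemma 4.5.** Let $\theta$ and $\theta'$ be positive functions on the fragments at $v$ and $v'$, both nondecreasing under inclusion. Let $\mathcal C$ be the set of codes common to the two nodes. For $x\in\mathcal C$, let $\kappa(x)$ compare the scales of $x$ under $p_v$ and $p_{v'}$. Then

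$$\sum_{x\in\mathcal C}\sqrt{\theta(x)\theta'(x)}\,(1-\kappa(x))\le O(h/\sigma^2)\sqrt{\textstyle\sum\theta\cdot\sum\theta'}.$$

**Proof:**
Let $X_t$ be the probability under $p_v$ that the code lies in $\mathcal C$, given its first $t$ symbols. Define $X'_t$ likewise for $p_{v'}$. We claim that $X$ is a supermartingale under the distribution $\nu$ proportional to $\theta$.

Suppose that the next symbol decides whether an internal node $c$ is expanded. The completions of the prefix form a product of the $z_c$ options at $c$ with the options elsewhere. The set $\mathcal C$ is closed under passing to smaller fragments at $v$. So expanding $c$ gives a value of $X_{t+1}$ no larger than stopping does. Since $\theta$ is nondecreasing, the odds of expanding are at least $y_c$ under $\nu$. They are exactly $y_c$ under $p_v$, for which $X$ is a martingale. All other symbols are forced, so the claim follows.

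Here $X_L$ is the indicator of $\mathcal C$. Lemma 4.2 and $\cosh t\ge t^4/24$ give $\sum_{\mathcal C}\theta V_k^2\le384\sum\theta$. By Cauchy-Schwarz,

$$\sum_{\mathcal C}\sqrt{\theta\theta'}\,V_k\le20\sqrt{\textstyle\sum\theta\cdot\sum\theta'}.$$

The same bound holds for the sums $V'_k$ defined from $X'$.

For $x\in\mathcal C$, the ratio $X'_t/X_t$ is the number of completions of $x_{\le t}$ at $v$ divided by the number at $v'$. Thus $\Delta_I$ is the increment of $\ln X'-\ln X$ over $I$. It follows that $\sum_I\Delta_I^2\le2\sum_k(V_k+V'_k)$, and Lemma 4.1 completes the proof. □

It remains to handle the choice of the node at which a fragment starts. A direct sum over pairs of nodes would lose a polynomial factor, which $\sigma$ is too small to absorb.

**Definition 4.5.** The *pivot* of a fragment is its highest expanded node that does not have exactly one expanded child. The *stem* is the path of expanded nodes above the pivot. The *body* is the remaining fragment at the pivot.

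The shape determines the length of the stem and the code of the body.

**Theorem 4.1.** For $1/n\le\varepsilon\le1/2$, the counting kernel on ordered tDAGs has an $\varepsilon$-embedding computable in worst-case time $n^{O(1)}2^{O(\sqrt{(\log n)/\varepsilon})}$.

**Proof:**
Take $\sigma=\Theta(\sqrt{h/\varepsilon})$. Write $N=|\mathcal S(G)|$ and $N'=|\mathcal S(G')|$.

*The sketch.* For each rule $\rho$, choose its first occurrence in a fixed order. Let $x,\tilde x$ be the codes of its two bodies. Let $a,\tilde a$ be their scales under the sources of the pivots $v,\tilde v$. Use independent seeds for the two trees, and put

$$s_G(\rho,\mathbf j,\tilde{\mathbf j})=\sqrt{\frac{U_a(\mathbf j)\,U_{\tilde a}(\tilde{\mathbf j})}{N\,q(\mathbf j)\,q(\tilde{\mathbf j})}}$$

if $(x,\mathbf j)$ and $(\tilde x,\tilde{\mathbf j})$ are regular and survive. All other entries are $0$.

To compute $\sqrt N s_G$, list the survivors of every source and pair them. Attach all possible stems, and use (P1) to keep the chosen occurrences with their correct pivots. Since $N\ge y_vy_{\tilde v}$, Lemma 4.3 bounds each entry by $1$. Let $Q_G$ be the product of the two independent values of $Q$. Conditions 1 and 2 of Lemma 4.4 then hold with $A=n^{O(1)}e^{O(\sigma)}$.

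For a common rule $\rho$, let $\kappa_\tau(\rho)$ compare the scales of its first body in $G$ and $G'$. Define $\kappa_\gamma(\rho)$ likewise for the second body. By (5) and Cauchy-Schwarz,

$$\mathbb E[s_G\cdot s_{G'}]=\frac1{\sqrt{NN'}}\sum_{\rho\text{ common}}\kappa_\tau(\rho)\kappa_\gamma(\rho)\pm2^{-\Omega(n)}.$$

By symmetry between the two trees, condition 3 will follow from

$$\sum_{\rho\text{ common}}(1-\kappa_\tau(\rho))=O(\varepsilon)\sqrt{NN'}. \tag{7}$$

From now on, fragments and nodes belong to the first trees of $G$ and $G'$.

*Growth of rule sets.* For an internal node $v$ of depth at least $s$, consider the fragments made of the $s$ nearest proper ancestors of $v$ and any fragment $x$ at $v$. Let $\mathcal S_{v,s}$ be the set of rules obtained by pairing them with fragments of the second tree. Let $\theta_{v,s}(x)$ count those obtained from $x$. Then $\sum_x\theta_{v,s}(x)=|\mathcal S_{v,s}|$. By (P2), $\theta_{v,s}$ is nondecreasing.

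Now take one such occurrence for each rule in $\mathcal S_{v,s}$. Prolong its path up to a fixed ancestor. Choose a fixed child $c$, off the path, of a path node above $v$, and add any of the $z_c$ options at $c$. This *extension* produces $z_c|\mathcal S_{v,s}|$ distinct rules. Indeed, the new shape determines the option, and by (P2) the new rule determines the old one.

*Exceptional rules.* Put $B=n^6$, and call a node *large* if $y_v>B$. Consider a common rule whose chosen pivots are $v$ and $v'$. We separate three cases.

(a) Both $y_v$ and $y_{v'}$ are at most $M$. Then $a_I,a'_I\ge1/M$ for all $I$. By induction in (4), all $u_I$ and all tags are $0$. Hence $\kappa_\tau(\rho)=1$.

(b) We have $y_v>M$, and either $v'$ is not large or the body is a single production. In $G'$ there are at most $2n^2B$ shapes of this kind. Let $y^*$ be the largest value of $y$ in the second tree of $G$. Each shape carries at most $n^2y^*$ rules of $G$, while $N\ge My^*$. So there are at most $2n^4BN/M=2N/n^4$ such rules. We include here the symmetric case, which has at most $2N'/n^4$ rules.

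(c) Some large node is incomparable with $v$, meaning that neither is an ancestor of the other. Then extension up to the root can use a child $c$ with $z_c>B$. So $|\mathcal S_{v,s}|\le N/B$. Summing over $v$ and $s$ gives at most $N/n^4$ rules. We again include the symmetric case.

The number of rules in (b) and (c) is at most $6\max(N,N')/n^4$. It is also at most $\min(N,N')$. Taking the geometric mean bounds it by $\sqrt{6NN'}/n^2$, which is allowed in (7).

*Principal rules.* Call a node *principal* if it is large, has at least two internal children, and is comparable with every large node. For every remaining common rule, both pivots are principal.

Principal nodes lie on one path. Each has an internal child off the path leading to the next, and that child has $z_c\ge2$. By extension, for fixed $s$, the size $|\mathcal S_{v,s}|$ at least halves from one principal node to the next. Let $v_s$ be the highest principal node of depth at least $s$, omitting those $s$ for which there is none. Then

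$$\sum_{v\text{ principal}}\sqrt{|\mathcal S_{v,s}|}\le4\sqrt{|\mathcal S_{v_s,s}|}. \tag{8}$$

Adding two fixed internal children of $v_s$ to a fragment at $v_s$ is an at most four-to-one map, and it does not decrease $\theta_{v_s,s}$. So at least a quarter of the rules in $\mathcal S_{v_s,s}$ have a stem of length exactly $s$. Rules with different stem lengths are different. Hence

$$\sum_s|\mathcal S_{v_s,s}|\le4N. \tag{9}$$

At most $\sqrt{\theta_{v,s}(x)\theta'_{v',s}(x)}$ common rules have pivots $v,v'$, stem length $s$ and body $x$. By Lemma 4.5, the principal rules contribute to (7) at most

$$O(h/\sigma^2)\sum_s\ \sum_{v,v'\text{ principal}}\sqrt{|\mathcal S_{v,s}|\,|\mathcal S'_{v',s}|}.$$

By (8), Cauchy-Schwarz and (9), the double sum is at most $64\sqrt{NN'}$. This proves (7), and Lemma 4.4 gives the embedding. □

### 4.5. Decay factors and multiplicities

With a decay factor, many incomparable nodes can matter equally. With multiplicities, monotonicity fails. We therefore take the scale from the feature vector itself, and use the sources only to find the survivors.

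For this to work, a tagging drawn for one scale must remain plausible under a scale that differs from it by polynomial factors. The narrow window has a sharp edge and does not allow this. We use a window whose tails fall off like a tower of exponentials.

**Lemma 4.6.** There is an everywhere positive window with $b=O(\log^*n)$ and the following property. If $|u-u'|\le1$, $j$ is drawn from $f(\cdot|u)$, and $\xi=\ln\big(f(j|u)/f(j|u')\big)$, then

$$\mathbb E\xi^2\le c_0(u-u')^2,\qquad0\le\mathbb E\xi\le c_0(u-u')^2. \tag{10}$$

**Proof:**
Let $t_0=12$, $t_1=13$ and $t_{k+2}=e^{t_k/4}$. This sequence increases, and it exceeds any $T$ after $O(\log^*T)$ steps. Let $g$ be the even piecewise linear function with $g(k)=t_k$. Put $f(j|u)=e^{-g(j-u)}/Z(u)$, where $Z(u)$ is the normalizing sum.

The series $\sum_ke^{-t_k}t_{k+2}^2=\sum_ke^{-t_k/2}$ converges. Hence $Z$ is Lipschitz, and also $Z\ge e^{-13}$. The bound on $b$ and the first part of (3) follow.

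If $k\le|j-u|<k+1$, then $f(j|u)=O(e^{-t_k})$ and $|\xi|\le(t_{k+2}+O(1))|u-u'|$. Summing gives the first part of (10).

The mean of $\xi$ is a relative entropy, so it is nonnegative. Moreover,

$$\mathbb E\xi=\mathbb E[\xi-1+e^{-\xi}]\le\tfrac12\mathbb E[\xi^2(1+e^{-\xi})].$$

The right side is the average of the second moments for $(u,u')$ and $(u',u)$. This proves (10). Finally, the second sum in (3) is at most the relative entropy and at most $2$. □

**Lemma 4.7.** Use the window of Lemma 4.6, and let $\sigma\ge42\ln n$. Let $a,a'$ be scales such that $\sum_{|I|=2^k}\Delta_I^2\le(21\ln n)^2$ for every $k$. Draw $\mathbf j$ from $U_a$. Except with probability $O(\sigma^{-3}\ln^3n)+2^{-\Omega(n)}$, the tagging is regular for both scales and $U_a(\mathbf j)\le e^{\sigma/4}U_{a'}(\mathbf j)$.

**Proof:**
Draw the tags in postorder. Put

$$\xi_I=\ln\frac{f(j_I|u_I)}{f(j_I|u'_I)},\qquad D_I=\ln\frac{w_I}{w'_I}=\Delta_I+\sum_{J\subsetneq I}\xi_J.$$

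Then $|u_I-u'_I|\le|D_I|/\sigma$. Let $\chi_I$ indicate that $|D_J|\le\sigma$ for all $J$ up to and including $I$ in this order. It is known before $j_I$ is drawn. Put $e_I=\mathbb E[\chi_ID_I^2]/\sigma^2$.

By (10), $\chi_I\xi_I$ is a martingale increment plus a nonnegative drift. The increment has second moment at most $c_0e_I$, and the drift has mean at most $c_0e_I$.

Let $Y$ and $F$ be the sums of the increments and of the drifts over $J\subsetneq I$. Considering $F\le\sigma$ and $F>\sigma$ separately shows that $\min((Y+F)^2,\sigma^2)\le2Y^2+2\sigma F$. Hence $\chi_ID_I^2\le2\Delta_I^2+4Y^2+4\sigma F$. Taking expectations,

$$\sigma^2e_I\le2\Delta_I^2+8c_0\sigma\sum_{J\subsetneq I}e_J.$$

Put $E_k=\sum_{|I|\le2^k}e_I$ and $E_{-1}=0$. Then

$$E_k\le(1+8c_0/\sigma)E_{k-1}+2(21\ln n)^2/\sigma^2.$$

Since $\sigma\ge h$, we obtain $E_h=O(\sigma^{-2}\ln^3n)$.

Apply Kolmogorov's maximal inequality to the martingale and Markov's inequality to the total drift. Except with probability $O(E_h/\sigma)$, every partial sum of the $\chi_I\xi_I$ lies in $[-\sigma/4,\sigma/4]$.

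Assume this event. The proper subintervals of $I$ are consecutive in postorder, and $|\Delta_I|\le\sigma/2$. By induction, $|D_I|\le\sigma$ and $\chi_I=1$ for all $I$. Thus $U_a/U_{a'}=\exp\sum_I\xi_I\le e^{\sigma/4}$, and each $|\xi_I|\le\sigma/2$.

By (5), all factors of $U_a(\mathbf j)$ are at least $e^{-n}$, except with probability $2^{-\Omega(n)}$. The factors of $U_{a'}(\mathbf j)$ are then at least $\zeta$. □

**Theorem 4.2.** Fix a rational $\lambda>0$. For $1/n\le\varepsilon\le1/2$, each of the two weighted kernels on ordered tDAGs has an $\varepsilon$-embedding computable in worst-case time $n^{O(\varepsilon^{-2/3}\log^*n)}$.

**Proof:**
Use the window of Lemma 4.6, with $\sigma=\Theta(\varepsilon^{-2/3}\ln n)$ and $\sigma\ge42\ln n$. The code of a rule is now the concatenation of its two fragment codes.

*The distribution of codes.* Each pair $o=(v,\tilde v)$ of starting nodes gives a source $p_o(x)=\lambda^{|x|}/Y_o$, where $Y_o=y_vy_{\tilde v}$. Define $t(x)$ and $p(x)$ by

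$$\lambda^{|x|}t(x)=\sum_{\rho\text{ with code }x}\phi_G(\rho)^2=K(G,G)\,p(x).$$

Suppose that $x$ fits at $r(x)\ge1$ pairs, and let $o(x)$ be the first of them. Then $1\le t(x)\le r(x)^2\le n^4$. It follows that $K(G,G)\ge Y_o$ for all $o$, and

$$p(x)\le n^4p_{o(x)}(x). \tag{11}$$

The mass of a prefix is

$$K(G,G)\,p(x_{\le i})=\sum_oY_o\,p_o(x_{\le i})\;\mathbb E_{p_o}[t/r\mid x_{\le i}],$$

and $t/r$ lies in $[n^{-2},n^2]$. As in [12], polynomially many samples estimate this mass within a factor $e^{\pm1/L}$, with failure probability $2^{-n^2}$.

There are $2^{O(n)}$ pairs of an input and one of its prefixes. Draw the random bits for these estimates once, as part of the seed. Except with probability $2^{-n-1}$, all estimates are accurate. Fix such bits. Let $a_i(x)$ be the ratio of the estimates for $x_{\le i}$ and $x_{<i}$. Then $a_I(x)$ is within a factor $e^{\pm2/L}$ of the probability under $p$ of $x_I$ given the preceding symbols.

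*The sketch.* Let $a^\circ(x)$ be the scale of $x$ under $p_{o(x)}$. Call $(x,\mathbf j)$ *good* if $\mathbf j$ is regular for both $a(x)$ and $a^\circ(x)$, and $U_{a(x)}(\mathbf j)\le e^\sigma U_{a^\circ(x)}(\mathbf j)$. The last test needs only constant-factor precision. For a rule $\rho$ with code $x$, put

$$s_G(\rho,\mathbf j)=\phi_G(\rho)\sqrt{\frac{U_{a(x)}(\mathbf j)}{K(G,G)\,q(\mathbf j)}}$$

if $(x,\mathbf j)$ is good and survives. All other entries are $0$.

Every good survivor appears in the lists of Lemma 4.3. By that lemma and (11), each squared entry is $O(n^4e^\sigma)$. So conditions 1 and 2 of Lemma 4.4 hold with $A=n^{O(1)}e^{O(\sigma b)}$.

*The error.* Let $\beta(x)$ be the probability under $U_{a(x)}$ that $(x,\mathbf j)$ is not good. Use primes for $G'$. Cauchy-Schwarz gives

$$0\le\hat K(G,G')-\mathbb E[s_G\cdot s_{G'}]\le\sum_x\sqrt{p(x)p'(x)}\,\big(1-\kappa(a(x),a'(x))\big)+\sqrt{\mathbb E_p\beta}+\sqrt{\mathbb E_{p'}\beta'}. \tag{12}$$

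For the first term, apply Lemma 4.2 to $X_i=p'(x_{\le i})/p(x_{\le i})$ under $p$. Since $\cosh t\ge t^2/2$, we get $\sum_x\sqrt{pp'}\,V_k\le8$. The estimates change each $\Delta_I$ by at most $4/L$. By Lemma 4.1, the first term is $O(h/\sigma^2)=O(\varepsilon)$.

For the second term, apply Lemma 4.2 to $X_i=p(x_{\le i})/p_o(x_{\le i})$ under $p_o$. It gives

$$\sum_x\sqrt{p(x)p_o(x)}\cosh(\sqrt{V_k}/2)\le1.$$

By (11), $p(x)\le n^2\sqrt{p(x)p_o(x)}$ when $o(x)=o$. So the codes with $o(x)=o$ and $\sqrt{V_k}>20\ln n$ have $p$-mass at most $2n^{-8}$.

Sum over $o$ and $k$. The estimates add at most $2$ to each $\sqrt{V_k}$. Thus, outside a set of $p$-mass $n^{-5}$, the scales $a(x)$ and $a^\circ(x)$ satisfy the hypothesis of Lemma 4.7. Consequently

$$\mathbb E_p\beta=O(\sigma^{-3}\ln^3n+n^{-5})=O(\varepsilon^2).$$

The third term is bounded in the same way. Hence (12) is $O(\varepsilon)$, and Lemma 4.4 applies. □

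## 5. Worst-case complexity analysis

The maps above have additive error, and their fragments grow along trees. We show that neither restriction can simply be removed.

Counting the independent sets of an $m$-vertex graph is #P-hard. Approximating their number within $2^{m^{1-\delta}}$ is NP-hard for every $\delta>0$. Both facts are stated in [20] for monotone 2-CNF formulas.

**Theorem 5.1.** On ordered tDAGs, the counting kernel $K$ is #P-hard to compute. It is NP-hard to approximate $K$ or $\hat K$ within a factor $2^{n^{1/3}}$.

**Proof:**
Let $\Gamma$ be a graph with $m$ vertices and $i(\Gamma)$ independent sets. The root of $\tau$ has one child for each vertex. That child has one leaf for each incident edge, and one extra leaf. All labels are distinct, and $\gamma$ is a single production. In $G$, the two leaves of each edge share an anchor. In $G'$, they have separate anchors.

A fragment at the root expands some set of vertices. It gives the same rule in $G$ and $G'$ exactly when this set is independent. The $m$ other fragments always give common rules. Thus

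$$K(G,G')=i(\Gamma)+m,\qquad K(G,G)=K(G',G')=2^m+m.$$

Since $i(\Gamma)>m$ and $n=O(m^2\log m)$, the claims follow. □

In an ordered directed acyclic graph, define a fragment as a set of internal nodes, all reachable within the set from one of them. It is taken with all the edges leaving those nodes. The counting kernel again counts common fragments up to isomorphism.

**Theorem 5.2.** On general ordered directed acyclic graphs, approximating the normalized counting kernel within additive error $1/5$ is NP-hard.

**Proof:**
We reduce from deciding whether an $m$-vertex graph has an independent set of size $k\geq 1$, with an amplification of the kind used in [11]. Replace each vertex by $t=2(m+10)$ nonadjacent twins. The result has at least $2^{kt}$ independent sets in the positive case, and at most $2^{m+(k-1)t}$ otherwise.

Join it completely to a new independent set of $kt-t/2$ vertices, one of which is $v_0$. Call the final graph $(V,E)$. A uniform independent set contains $v_0$ with probability below $0.01$ in the positive case, and above $0.49$ otherwise.

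Build a graph $D$ with distinct labels. Its root has a child for each vertex in $V$, and each such child has a private leaf. Each edge in $E$ is a common child of its two endpoints. The root and each edge node receive $T=|V|+|E|+10$ further children, each with one leaf.

Consider the fragments that expand the root and all edge nodes. Their unexpanded vertices form an independent set, and each independent set arises from exactly $2^{T(|E|+1)}$ of them. The other fragments number at most $2^{|V|+|E|+1+T|E|}+T(|E|+1)$, which is under one percent of the total.

Obtain $D'$ by giving the private leaf of $v_0$ a new label. Then $\hat K(D,D')$ is the fraction of fragments that do not expand $v_0$. It is below $0.02$ in the positive case and above $0.48$ otherwise. □

## 6. Discussion

A single value of $\hat K$ is easy to estimate additively: sample rules from one tDAG as in [12], and test them in the other. Such estimates need both inputs, and they need not form a positive semidefinite matrix. An embedding processes each example once and always gives a valid kernel. Its guarantee also covers examples chosen after the seed is known. For learning, this has the following consequence.

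**Corollary 6.1.** Suppose that a labeled subset of $\mathcal G_n$ is separated with margin $\mu$ by a hyperplane through the origin of the normalized rule space. For a successful seed and $\varepsilon<\mu^2$, its image under an $\varepsilon$-embedding is separated with margin at least $\sqrt{\mu^2-\varepsilon}$.

**Proof:**
With labels $\ell_i=\pm1$, the squared optimal margin is the minimum of $\sum_{i,j}\alpha_i\alpha_j\ell_i\ell_j\hat K(G_i,G_j)$ over probability vectors $\alpha$. The embedding changes each such sum by at most $\varepsilon$. □

For the counting kernel and any fixed margin $\mu$, take $\varepsilon=\mu^2/2$. An ordinary perceptron on the embedded examples then makes at most $2/\mu^2$ mistakes and spends polynomial time on each example.

The question in [22] about richer graphs also has a positive side. Suppose that the nodes of the two trees are joined by arbitrary labeled links, such as coreference edges or semantic dependencies. Let an occurrence include all links between nodes of its two shapes.

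**Corollary 6.2.** Theorems 4.1 and 4.2 hold for pairs of ordered trees with arbitrary labeled links.

**Proof:**
Properties (P1) and (P2) still hold, and the proofs use nothing else about anchors. □

The results have limitations. The exponents are large, and we make no claim that the maps compete with the exact algorithm of [22] on existing corpora. The running time is not polynomial in $1/\varepsilon$. For weighted kernels, it falls short of polynomial by the factor $\log^*n$ in the exponent. Finally, an additive guarantee says little about pairs whose normalized similarity is below $\varepsilon$.

## 7. Conclusions

The first-order rule kernel on ordered tDAGs is hard to compute, even within a large relative error. Yet its normalized form can be reproduced to any fixed additive accuracy by short vectors, computed in polynomial time from a data-independent random seed. Decay factors and multiplicities cost time $n^{O(\log^*n)}$ at fixed accuracy. The construction extends to arbitrary links over the trees, while fragments of general directed acyclic graphs make even additive approximation NP-hard.

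Two questions remain open: whether the dependence on $1/\varepsilon$ can be made polynomial, and whether the factor $\log^*n$ can be removed.
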